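# Convex Potential Flows on Infinite Lattices: Log-Concavity Characterizes the Bounded Base Densities with a Brenier Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex potential flow (CP-Flow) sends data to a base distribution by the gradient of a convex function. In a fixed dimension, Brenier's theorem provides such a map for every base. We show that this freedom is lost for stationary fields on $\mathbb Z^d$. Let the base be i.i.d., with a bounded density $p$ on $\mathbb R$ of finite variance. We prove that every stationary real field of finite variance and finite entropy rate has an optimal shift-equivariant map to the base, for the quadratic cost, *if and only if $p$ is log-concave*. In that case the map is unique and is a limit of convolutional CP-Flows. The main result is the converse. For every such $p$ that is not log-concave, we construct bounded ergodic data of finite entropy rate whose optimal coupling with the base is unique and is induced by no map. For these data, the Brenier maps of large images stay a fixed distance per pixel from every equivariant map.

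## 1 Introduction

Huang et al. (2021) parameterize a normalizing flow as the gradient of an input-convex neural network (ICNN). Using Brenier's theorem, they prove that these flows are universal, and that convergent potentials which match the distributions recover the optimal transport map. Neither theorem restricts the shape of the base. Both hold in one dimension at a time. Their image models, however, use convolutional potentials, whose parameters do not depend on the image size.

This suggests a question: for which bases is there still an optimal map to recover when the image is unbounded? Independent pixels suggest that the base is irrelevant, since monotone rearrangement of each pixel is then optimal. Autoregressive flows suggest the same, since any i.i.d. base with a density can be turned into any other pixel by pixel. For dependent data, though, that last operation destroys the gradient structure.

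We answer the question for i.i.d. bases with a bounded density of finite variance. Optimal maps exist for all stationary data of finite variance and finite entropy rate exactly when the density is log-concave. Gaussian, logistic, Laplace and uniform bases therefore have a Brenier theorem. A Student base of finite variance does not, and neither does any bounded, finite-variance perturbation of the Gaussian that breaks log-concavity. This settles, for these product targets, the version of a problem of Kolesnikov & Zaev (2017) that asks for an optimal map from every finite-entropy source.

The negative direction is the harder one, because an i.i.d. target has no structure in which to hide an obstruction. We amplify an arbitrary failure of log-concavity into nearly discrete random bits. We then merge these bits at all scales, so that the data leave a positive amount of variance per pixel undetermined.

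## 2 Background: Stationary Fields and Optimal Transport

**Stationary fields.** A field is a random element $X=(X_v)_{v\in\mathbb Z^d}$ of $\mathbb R^{\mathbb Z^d}$. We write $h$ for differential entropy, $|\cdot|$ for the Euclidean norm, and $\Lambda,Q$ for cubes. A stationary field is *regular* if $\mathbb E X_0^2<\infty$ and
$$\bar h(X):=\lim_\Lambda \frac{h(X_\Lambda)}{|\Lambda|}=\inf_\Lambda \frac{h(X_\Lambda)}{|\Lambda|}>-\infty .$$
Thus the best possible number of bits per dimension is finite. Recall that $h$ is upper semicontinuous under $L^2$ convergence. Throughout, $p$ is a bounded probability density on $\mathbb R$ with finite variance, and the *base* is the i.i.d. field with marginal $p$.

**Optimal transport.** We use the following finite-dimensional result.

**Theorem 1** (Brenier, 1991; McCann, 1997, Theorem 4.4). *Let two laws on $\mathbb R^m$ have finite second moments, and let the first have a density $q$. Their optimal coupling $(U,V)$ for the quadratic cost is unique, and $V=\nabla\theta(U)$ with $\theta$ convex. If $V$ has a density $q'$, then $q(U)=q'(V)\det\nabla^2\theta(U)$ almost surely, with the Hessian taken in Alexandrov's sense.*

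For stationary fields of finite variance, $\bar\rho^{\,2}$ is the minimum of $\mathbb E(X_0-Y_0)^2$ over jointly stationary couplings. A minimizer is an *optimal coupling*. If it has the form $(X,T(X))$, then $T$ is an *optimal map*; such a $T$ commutes with shifts. One has
$$\bar\rho^{\,2}=\lim_\Lambda|\Lambda|^{-1}W_2^2(X_\Lambda,Y_\Lambda)\tag{1}$$
(Gray et al., 1975; Rüschendorf & Sei, 2012, Section 3).

Rüschendorf and Sei construct optimal maps from local convex potentials, with the target determined by the potential. Kolesnikov and Zaev ask when an optimal map exists between two *given* ergodic laws. They observe that a non-ergodic target can obstruct existence. Their Theorem 7.2 gives existence on $\mathbb Z$ for a Gaussian base, under hypotheses that include a uniform relative-entropy bound on the dependence between an initial segment and the rest. Huesmann & Sturm (2013) study a different equivariant problem, in which mass moves through space.

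## 3 Convolutional Convex Potential Flows

### 3.1 Modeling

An ICNN (Amos et al., 2017) is here any function built from affine functions by nonnegative combinations and the softplus $\log(1+e^x)$. It is smooth and convex, with bounded gradient and Hessian. An ICNN $\varphi$ on $\mathbb R^\Lambda$ and a number $\alpha>0$ define the *convolutional CP-Flow*
$$f(x)_v=\alpha x_v+\sum_{w:\ v\in w+\Lambda}\frac{\partial}{\partial x_v}\varphi(x_{w+\Lambda}).$$
These flows form a convex set. On an image $Q$, zero padding gives a map $f_Q:\mathbb R^Q\to\mathbb R^Q$. It is the gradient of a strongly convex function and agrees with $f$ away from the boundary.

### 3.2 Hiding a bit from a convex potential

The following calculation is the model for our construction. Let $a,b,\xi_1,\dots,\xi_R$ be independent fair signs, and consider the linear measurement
$$s=a-b+\sum_{i=1}^R2^i\xi_i .\tag{2}$$
The sum, which we call the *pad*, is uniform on $2^R$ consecutive integers congruent to $2$ modulo $4$. Hence $s\bmod4$ determines the product $ab$. Yet $s$ says nothing about $a$, except with probability at most $2^{-R}$, because flipping both $a$ and $b$ can be offset by shifting the pad.

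So the gradient of a convex function of $s$ can tie two hidden bits together while revealing neither. If each bit governs $n$ pixels, the merged bit governs $2n$. Repeated merging drives the number of hidden bits per pixel to zero and keeps the hidden variance.

A log-concave base offers no bits to start from. Conditioned on any convex set, it gives each linear functional a log-concave law. Lemma 5 shows that every other base does offer them.

### 3.3 Connection to other constructions

**Distillation.** The pad in (2) is an integer one-time pad. Our bits are noisy, and we purify them by keeping only blocks that pass an agreement test, in the spirit of advantage distillation (Maurer, 1993).

**Mean independence.** To keep a bit hidden when noise is added to the data, we use the Lagrange multiplier of a conditional-mean constraint. This device comes from vector quantile regression (Carlier et al., 2016).

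**Entropy and log-concavity.** Cover & Zhang (1994) characterize log-concave densities through the entropy of an average of two dependent copies. The last step of our existence proof uses the same Jensen argument as their upper bound.

## 4 Theoretical Analyses

Fix $d\ge1$ and a bounded density $p$ of finite variance. Proofs are in Appendices A–D. We begin with the positive direction.

**Theorem 2 (Existence).** *Let $p$ be log-concave and let $X$ be regular. The optimal coupling of $X$ with the base is unique and is induced by a map $T$. There are convolutional CP-Flows $f_j$ with $f_j(X)_0\to T(X)_0$ in $L^2$.*

No ergodicity or mixing is assumed. Our main result is that the hypothesis on $p$ cannot be weakened.

**Theorem 3 (Non-existence).** *Suppose that $p$ is not almost everywhere equal to a log-concave function. Then there are a bounded, ergodic, regular field $X$ and a constant $c>0$ such that the optimal coupling $(X,Y)$ with the base is unique and*
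$$\mathbb E\operatorname{Var}(Y_0\mid X)\ge c .$$
*In particular, there is no optimal map from $X$ to the base.*

**N.B.** Every finite image $X_Q$ has a density, so it has a Brenier map $T_Q$ to $p^{\otimes Q}$. The failure appears only in the limit of large images.

Together, the two theorems determine when the guarantees of CP-Flows extend to unbounded images.

**Theorem 4 (Characterization).** *For a bounded density $p$ of finite variance, the following are equivalent.*

1. *$p$ is almost everywhere equal to a log-concave function.*
2. *Every regular field has an optimal map to the base.*
3. *For every regular $X$ there are convolutional CP-Flows $f_j$ such that $f_j(X)$ converges in $L^2$ at each site to a field with the law of the base.*
4. *For every regular $X$ and $\eta>0$ there is a convolutional CP-Flow $f$ with*
$$\limsup_Q|Q|^{-1}\,\mathbb E|T_Q(X_Q)-f(X)_Q|^2\le\eta .$$

*For the field of Theorem 3, the last expression is at least $c$ for every measurable equivariant $f$ with $f(X)_0\in L^2$.*

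## 5 Conclusion

Among i.i.d. bases with a bounded density of finite variance, log-concavity is necessary and sufficient for a Brenier theorem on regular stationary fields. The counterexamples are designed for the purpose, and our constant $c$ is very small. They concern convergence of the maps and give no lower bound on the likelihood loss. We do not know whether the data can be taken to be a Markov field, and we do not treat singular or dependent bases.

## A Approximation and Jacobians

**Lemma 1.** *Let $U$ and $V=\nabla\theta(U)$ have finite second moments and entropies, with $\theta$ convex. There is $\tilde\theta=\frac\alpha2|\cdot|^2+\varphi$, with $\alpha>0$ and $\varphi$ an ICNN, such that*
$$\mathbb E|\nabla\tilde\theta(U)-V|^2\le1,\qquad \mathbb E\log\det\nabla^2\tilde\theta(U)\ge h(V)-h(U)-1 .$$

*Proof.* By Theorem 1, $\mathbb E\log\det\nabla^2\theta(U)=h(V)-h(U)$. Fix a small $\alpha$. The function $\log\det(\alpha I+\cdot)$ is bounded below on positive semidefinite matrices. By Fatou's lemma, it suffices to find ICNNs whose gradients at $U$ converge to $V$ in $L^2$ and whose Hessians at $U$ converge to $\nabla^2\theta(U)$ in probability. Each of the following three approximations converges in this sense.

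First, replace $\theta$ by $\theta_L(x)=\inf_y[\theta(y)+L|x-y|]$. This function is $L$-Lipschitz and equals $\theta$ near each point of differentiability with $|\nabla\theta|<L$. Second, mollify $\theta_L$.

Third, approximate $\theta_L$ locally uniformly by $\beta^{-1}\log\sum_ie^{\beta l_i}$, where the $l_i$ are supporting planes. This is an $L$-Lipschitz ICNN, since $\log(e^a+e^b)=b+\operatorname{softplus}(a-b)$. Its mollification approximates that of $\theta_L$ in $C^2_{\rm loc}$, and is itself a $C^2_{\rm loc}$ limit of convex combinations of its translates. ∎

For a regular $X$ and a convolutional CP-Flow $f$, put
$$J(f)=\liminf_Q|Q|^{-1}\,\mathbb E\log\det Df_Q(X_Q).$$
This is a concave function of $f$.

**Lemma 2.** *(a) $h(f(X)_0)\ge\bar h(X)+J(f)$.*

*(b) If $\tilde\theta=\frac\alpha2|\cdot|^2+\varphi$ on $\mathbb R^\Lambda$ and $f$ has parameters $(\varphi/|\Lambda|,\alpha)$, then $J(f)\ge|\Lambda|^{-1}\mathbb E\log\det\nabla^2\tilde\theta(X_\Lambda)$.*

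*Proof.* (a) We have
$$h(X_Q)+\mathbb E\log\det Df_Q=h(f_Q(X_Q))\le\sum_{v\in Q}h(f_Q(X_Q)_v).$$
All but $o(|Q|)$ terms equal $h(f(X)_0)$. The others are bounded above, because their variances are bounded.

(b) Let $P_j$ be coordinate projections with $\sum c_jP_j=I$ and $c_j\ge0$. Let $H_j$ be positive definite on the range of $P_j$, with eigenpairs $(\lambda_{ji},e_{ji})$, and put $H=\sum c_jH_j$. For a unit vector $v$, Jensen's inequality gives $\log v^\top Hv\ge\sum_{j,i}c_j(v\cdot e_{ji})^2\log\lambda_{ji}$. Summing over an eigenbasis of $H$ yields the Ball–Barthe inequality (Barthe, 1998),
$$\log\det H\ge\sum_jc_j\log\det H_j .$$
Apply it to the Hessians of $\tilde\theta$ on the windows inside $Q$, with weights $1/|\Lambda|$, and to $1\times1$ blocks $\alpha$ carrying the remaining total weight $o(|Q|)$. Since $Df_Q\succeq H$, the claim follows. ∎

## B Existence Proof

*Proof of Theorem 2.* Let $(X,Y)$ be any optimal coupling, and put $M=\mathbb E[Y_0\mid X]$. Let $m=|\Lambda|\to\infty$. By (1), every coupling of the laws of $X_\Lambda$ and $Y_\Lambda$ has expected inner product at most $\mathbb EX_\Lambda\cdot Y_\Lambda+\Delta$, where $\Delta=o(m)$. Fix $t\in(0,1)$.

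**Step 1: a perturbed target.** Let $Y'\sim p^{\otimes\Lambda}$ be optimally coupled with $V=X_\Lambda+Y_\Lambda$. From $\mathbb EY'\cdot V\ge\mathbb EY_\Lambda\cdot V$ we get
$$\tfrac12\mathbb E|Y'-Y_\Lambda|^2\le\mathbb EX_\Lambda\cdot(Y'-Y_\Lambda)\le\Delta .$$
Put $W=(1-t)Y'+tV$, so that $\mathbb E|W-Y_\Lambda-tX_\Lambda|^2\le2\Delta$.

Since $V$ is a convex gradient of $Y'$, we have $Y'=\Psi(W)$, where the resolvent $\Psi$ is $(1-t)^{-1}$-Lipschitz. By the area formula, $W$ has a density bounded by $(1-t)^{-m}\,p^{\otimes\Lambda}\circ\Psi$. Hence
$$h(W)\ge m\,h(p)+m\log(1-t).$$

**Step 2: a nearby Brenier map.** Let $X'\sim X_\Lambda$ be optimally coupled with $W$, so that $W=\nabla\theta(X')$. From $\mathbb EX'\cdot W\ge\mathbb EX_\Lambda\cdot W$ we get
$$\tfrac t2\,\mathbb E|X'-X_\Lambda|^2\le\Delta+2\sqrt{2\Delta\,m\,\mathbb EX_0^2}=o(m).$$
Take $\tilde\theta$ from Lemma 1, and let $f^\Lambda$ be the flow of Lemma 2(b). Then
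$$\bar h(X)+J(f^\Lambda)\ge h(p)+\log(1-t)-o(1).\tag{3}$$

**Step 3: weak convergence.** By Jensen's inequality, $f^\Lambda(X)_0$ is bounded in $L^2$. Let $a$ be a bounded Lipschitz function of finitely many sites, and let $a_v$ be its translate to $v$. By stationarity,
$$\mathbb E[f^\Lambda(X)_0\,a(X)]=\frac1m\sum_{v\in\Lambda}\mathbb E[\partial_v\tilde\theta(X_\Lambda)\,a_v(X)].$$
All but $o(m)$ terms involve only $X_\Lambda$, and in those we may substitute $X'$. Then replace $\nabla\tilde\theta(X')$ by $Y_\Lambda+tX_\Lambda$, and $a_v(X')$ by $a_v(X)$. By Steps 1 and 2, the total error is $o(1)$. Thus $f^\Lambda(X)_0\to M+tX_0$ weakly in $L^2$.

**Step 4: conclusion.** By Mazur's lemma, convex combinations of tails of this sequence converge in norm. They still satisfy (3), because $J$ is concave. Letting $t\to0$ gives flows $f_j$ with $f_j(X)_0\to M$ in $L^2$. Lemma 2(a) and upper semicontinuity give $h(M)\ge h(p)$.

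Since $-\log p$ is convex,
$$\mathrm{KL}(M\,\|\,p)=\mathbb E[-\log p(M)]-h(M)\le\mathbb E[-\log p(Y_0)]-h(p)=0 .$$
So $M$ has the law of $Y_0$. Their second moments agree, which forces $Y_0=M$.

Every optimal coupling is therefore induced by a map. A mixture of two optimal couplings is optimal, so their maps coincide. ∎

## C Non-existence Proof

**Notation.** Constants $C\ge1$ depend only on $p$. A *partner* of a bounded random vector $X\in\mathbb R^n$ is a vector $Y\sim p^{\otimes n}$ that maximizes $\mathbb EX\cdot Y$. By Theorem 1, the joint law is unique and $X=\nabla\psi(Y)$. If $|X|_\infty\le1$, we may take $\psi$ finite and convex, with partial derivatives in $[-1,1]$.

We say that $X$ *records* a finite-valued variable $S$ *at resolution* $\tau\in(0,1]$ if $X\in O_S$ almost surely, for sets $O_s$ at mutual sup-distance at least $\tau$. Then $S=\hat S(Y)$, where $\hat S(y)$ is the index of the set containing $\nabla\psi(y)$.

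### C.1 Perturbing an optimal pair

The first lemma is an elementary stability estimate; see Li & Nochetto (2021) for results of this type.

**Lemma 3.** *Let $|X|_\infty\le1$, let $Y$ be its partner, and let $Y^*\sim p^{\otimes n}$ be coupled with $X$ in any way. Put $\delta=\mathbb EX\cdot(Y-Y^*)$. Then*
$$\mathbb E|X-\nabla\psi(Y^*)|_\infty\le Cn\sqrt\delta .$$

*Proof.* The gap $\gamma=\psi(Y^*)+\psi^*(X)-X\cdot Y^*$ is nonnegative and has mean $\delta$. For all $y$,
$$\psi(y)\ge\psi(Y^*)+X\cdot(y-Y^*)-\gamma .$$
Let $D^\pm$ be the forward and backward difference quotients of $\psi$ at $Y^*$, with step $r$ in coordinate $i$. Then
$$D^--\gamma/r\le X_i\le D^++\gamma/r,\qquad D^-\le\partial_i\psi(Y^*)\le D^+ .$$
The integral of $D^+-D^-$ along each line in direction $i$ is at most $2r$. Hence $\mathbb E|X_i-\partial_i\psi(Y^*)|\le2r\|p\|_\infty+\delta/r$. Optimize $r$ and sum over $i$. ∎

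The next lemma adds information to $X$ while keeping one affine functional of its partner unpredictable. Its input is as follows.

- A vector $X$ with $|X|_\infty\le1$ and partner $Y$, which records $S$ at resolution $\tau$.
- Convex functions $g_s$, one for each value of $S$.
- A variable $Z\in\{1,\dots,N\}$, and affine functions $\ell,u$ determined by $(S,Z)$, with $\ell\le g_S$ and $\ell(Y)=g_S(Y)$.
- A number $K\ge1$ with $|g_s(y)|,|\ell(y)|,|u(y)|\le K(1+|y|)$.
- A number $\varepsilon\in(0,1)$ and a random vector $W$ with $|W|\le\varepsilon^2$, such that $\mathbb E[u(Y)\mid\omega]=0$ for $\omega=(X,Z,W)$.

**Lemma 4.** *There is a function $t(\omega)\in[-1,1]$ such that*
$$X'=X+\varepsilon\nabla\ell+W+\varepsilon t\nabla u$$
*has a partner $Y^*$, coupled with $\omega$, that satisfies*
$$\mathbb P(S\ne\hat S(Y^*))+\mathbb E[(g_S-\ell)(Y^*)]+\mathbb E\big|\mathbb E[u(Y^*)\mid\omega]\big|\le\eta:=C(Kn)^2\varepsilon^{1/4}/\tau .\tag{4}$$

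*Proof.* Consider
$$\Phi=\mathbb E\big[(X+\varepsilon\nabla\ell+W)\cdot Y'+\varepsilon t(\omega)u(Y')\big]$$
as a function of a coupling $(\omega,Y')$ with $Y'\sim p^{\otimes n}$, and of $t$ in the unit ball of $L^\infty$. Both domains are convex and compact, in the weak and weak-$*$ topologies respectively. The function $\Phi$ is separately affine and continuous. For continuity in the coupling, approximate the bounded functions of $\omega$ in $L^2$ by bounded continuous ones, and use that both marginals are fixed.

The minimax theorem (Sion, 1958) gives a saddle point $(Y^*,t)$, maximal in the coupling and minimal in $t$. Maximality says that $Y^*$ is a partner of $X'$.

Call the three terms in (4) $q$, $\Gamma$ and $b$. Put $\delta=\mathbb EX\cdot(Y-Y^*)\ge0$ and $\zeta=\mathbb Eg_S(Y^*)-\mathbb Eg_S(Y)$. Then $\mathbb E\nabla\ell\cdot(Y^*-Y)=\zeta-\Gamma$. The value of $\min_t\Phi$ at $Y^*$ is at least its value at $Y$, so
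$$\delta+\varepsilon\Gamma+\varepsilon b\le\varepsilon\zeta+C\sqrt n\,\varepsilon^2 .\tag{5}$$

The pair $(\hat S(Y^*),Y^*)$ has the law of $(S,Y)$. Cauchy–Schwarz therefore gives $|\zeta|\le CK\sqrt{nq}$. Using $q\le1$ in (5), we obtain $\delta\le CK\sqrt n\,\varepsilon$. Lemma 3 gives $q\le Cn\sqrt\delta/\tau$. Substituting this into the bound on $\zeta$, and then into (5), proves (4). ∎

**The choice of $W$.** In each application we have a subspace $V$, determined by $S$, that contains $\nabla\ell$ and $\nabla u$. It also contains two coordinate vectors $e_*,e_\circ$ orthogonal to $X$, $\nabla\ell$ and $\nabla u$. Put
$$V'=V\cap\{\nabla u,e_\circ\}^\perp,\qquad\tau'=\frac{\varepsilon^2}{4N},\qquad W=\tau'(3Ze_*+U).$$
Here $U$ is fresh noise, uniform on a cube in $V'$ of side $n^{-1/2}$ with a vertex at $0$. With this choice, the mean condition reduces to $\mathbb E[u(Y)\mid X,Z]=0$.

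We have $X'\cdot e_\circ=0$ and $|X'-X|\le3K\varepsilon$, and the coordinate $X'\cdot e_*$ records $Z$ at resolution $\tau'$. If $3K\varepsilon\le\tau/4$, then $X'$ records $(S,Z)$ at resolution $\tau'$.

Write $\Pi$ for orthogonal projection. Then $\Pi_{V^\perp}X'=\Pi_{V^\perp}X$, while $\Pi_{V'}X'$ is $\tau'U$ plus a function of $(X,Z)$. The chain rule gives
$$h(\Pi_{\{\nabla u,e_\circ\}^\perp}X'\mid S,Z)\ge h(\Pi_{V^\perp}X\mid S)-\log N-(\max\dim V)\log(\sqrt n/\tau').\tag{6}$$

### C.2 The first hidden bit

Put $\chi(x)=\min(||x|-1|,1)$ and $\sigma_k=2^{-20k}$.

**Definition.** A *unit of level $k$* consists of the following.

- A random vector $X$ with $|X|_\infty\le1$, which records a variable $S$ at some resolution $\tau_k$.
- Affine functions $u_s$, each nonconstant or zero. The unit is *alive* when $u_S$ is not the zero function.
- A *spare* coordinate, in which $X$ and all $\nabla u_s$ vanish.

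With $Y$ the partner of $X$ and $u=u_S(Y)$, we require
$$\mathbb P(\text{not alive})\le4^{-k},\qquad\mathbb E[\chi(u)^2;\text{alive}]\le\sigma_k^2,\qquad\mathbb E\big|\mathbb E[\operatorname{sign}u\mid X]\big|\le2\sigma_k .\tag{7}$$
The *entropy of the unit* is the conditional entropy, given $S$, of the component of $X$ orthogonal to $\nabla u_S$ and to the spare coordinate.

The failure of log-concavity is used only in the next lemma.

**Lemma 5.** *For every $\sigma>0$ there are a bounded convex polytope $\mathcal P$ of positive base measure and a linear function $u_0$ with the following property. Conditionally on $Y\in\mathcal P$, the law of $u_0(Y)$ is symmetric and $\mathbb E(|u_0(Y)|-1)^2\le\sigma^2$.*

*Proof.* Let $F_r(x)=\int_{x-r}^{x+r}p$. Log-concavity passes to weak limits, so some $F=F_r$ is not log-concave. As $F$ is continuous, it is not midpoint log-concave. Hence, for some $a$, the even function $G(t)=F(a+t)F(a-t)$ is not maximal at $0$. Let $v>0$ be its least positive maximizer.

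The square
$$D_t=[a+t-r,a+t+r]\times[a-t-r,a-t+r]$$
has mass $G(t)$. The conditional mean $\mu$ of $y-y'$ on $D_v$ is positive. Indeed, the first coordinate stochastically dominates the second. If their laws were equal, both would be carried by the intersection of the two intervals. That intersection lies in $[a-r,a+r]$, which would give $G(v)\le G(0)$.

In $\mathbb R^{2m}$ put
$$\mathcal P=\bigcup_{|t|\le v}D_t^m,\qquad u_0=\frac1{m\mu}\sum_{i=1}^m(y_i-y_i').$$
The set $\mathcal P$ is the sum of a box and a segment, and has mass at least $G(v)^m$. Swapping all $y_i$ with $y_i'$ preserves $\mathcal P$ and negates $u_0$.

Fix $\theta>0$. Each $t\in[-v,v]$ has a neighborhood $I$ such that, with $D_I=\bigcup_{t'\in I}D_{t'}$,
$$\mathbb P\big(Y\in D_I^m,\ ||u_0(Y)|-1|>\theta\big)=o(G(v)^m).$$
For $|t|<v$, choose $I$ so that $D_I$ has mass less than $G(v)$. For $t=\pm v$, use Hoeffding's inequality conditionally on $D_I^m$. Its exponent stays bounded below as $I$ shrinks, while the mass of $D_I$ tends to $G(v)$.

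By compactness, $|u_0|\to1$ in probability given $\mathcal P$. Finally, $u_0$ is bounded on $\mathcal P$ uniformly in $m$. ∎

**Lemma 6.** *For every $k\ge1$ there is a unit of level $k$ with finite entropy and $|X|_\infty\le\frac12$.*

*Proof.* Apply Lemma 5 with $(2k+1)\sigma^2<\sigma_k^2$, and let $\pi$ be the mass of $\mathcal P$. Write $\mathcal P=\{a=0\}$, where $a$ is the maximum of $0$ and finitely many affine functions. Take $M=\lceil2k/\pi\rceil$ groups of coordinates $y^{(1)},\dots,y^{(M)}$, and two further coordinates for $e_*$ and $e_\circ$.

We use Lemma 4 with $X=0$, $S$ constant, $V=\mathbb R^n$ and $g=\sum_ia(y^{(i)})$. Let $Z$ list an active affine piece of $a$ at each $Y^{(i)}$, choosing the zero piece whenever $Y^{(i)}\in\mathcal P$. Let $\ell$ be the sum of these pieces. Let $u=u_0(y^{(I)})$ for the first $I$ with $Y^{(I)}\in\mathcal P$, and $u=0$ if there is none. The latter has probability at most $e^{-2k}\le4^{-k}$. By symmetry, $\mathbb E[u(Y)\mid Z]=0$.

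When the unit is alive, $g-\ell\ge a(y^{(I)})$. By (4), the probability that it is alive and $a(Y^{*(I)})>\theta$ is at most $\eta/\theta$. By uniform integrability,
$$\limsup_{\varepsilon\to0}\mathbb E[(|u(Y^*)|-1)^2;\text{alive}]\le M\,\mathbb E[(|u_0(Y^{(1)})|-1)^2;\ a(Y^{(1)})\le\theta].$$
As $\theta\to0$, the right side tends to a limit that is at most $M\pi\sigma^2<\sigma_k^2$. This gives the second condition in (7) for small $\varepsilon$. Together with the last term of (4), it also gives the third. The entropy is finite by (6). ∎

### C.3 Merging hidden bits

A *block of level $k$* consists of independent level-$k$ units on disjoint coordinates: one *main* unit and $R=10k$ *auxiliary* units.

**Lemma 7.** *Let $k$ exceed a suitable absolute constant, and let $2^{4k}\le B\le2^{6k}$. One application of Lemma 4, with $\eta\le\sigma_{k+1}^2/1000$, turns $B$ independent blocks of level $k$ into a unit of level $k+1$. In this application $\log N=O(Bk)$ and $\dim V=O(Bk)$. If the gradients of the main units have squared norm at most $L$, then the new gradients have squared norm at most $(1-2^{-k})^{-3}L/B$.*

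*Proof.* Concatenate the inputs to obtain $X,S,Y$. The potentials add, so $Y$ is the partner of $X$. Write $u_b$ and $u_{b,i}$ for the main and auxiliary functions of block $b$, and $\xi_b,\xi_{b,i}$ for their signs at $Y$. Let $V$ be spanned by all their gradients and all spare coordinates. Two of the spare coordinates serve as $e_*$ and $e_\circ$. Put $\beta=2^{-k}$ and $\sigma=\sigma_k$.

**Step 1: the convex function.** Let $\mathcal A$ be the set of blocks whose units are all alive, and put
$$m_b=\mathbb E[\min(|u_b(Y)|,2)\mid S].$$
Call $S$ *admissible* if $|\mathcal A|\ge(1-\beta)B$ and $m_b\ge1-\beta$ for all $b\in\mathcal A$. A block lies outside $\mathcal A$ with probability at most $(R+1)4^{-k}\le\beta/2$. Also $|\min(|x|,2)-1|=\chi(x)$. By Chebyshev's inequality, $S$ is inadmissible with probability at most
$$\frac2{\beta B}+\frac{B\sigma^2}{\beta^2}=O(2^{-3k}).$$
In that case put $g_S=0$.

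For admissible $S$, let $r=\min\mathcal A$. Below, $b$ ranges over $\mathcal A$. Define
$$s_b=u_b-u_r+\sum_{i=1}^R2^iu_{b,i}.$$
Let $j=(j_b)$ range over the vectors of even integers in $[-2^{R+1},2^{R+1}]$. Put $\kappa_b(j)=1$ if $j_b\equiv2\pmod4$, and $\kappa_b(j)=-1$ otherwise. Define
$$\ell_j=\sum_b\big(j_bs_b-\tfrac12j_b^2\big),\qquad a_j=\max\Big\{0,\ |u_r|-\tfrac32,\ \max_b|\kappa_b(j)u_b-u_r|-\tfrac18\Big\},$$
$$g_S=\max_j\big(\ell_j+\tfrac14a_j\big),\qquad u'_j=\frac{\sum_b\kappa_b(j)u_b}{\sum_bm_b}.$$
The function $g_S$ is a maximum of $e^{O(Bk)}$ affine functions. The $\nabla u_b$ are orthogonal, which gives the stated bound on $|\nabla u'_j|^2$.

**Step 2: the typical outcome.** Put $\theta=2^{-R-6}$. Let $\mathcal G$ be the event that $S$ is admissible and that $\chi\le\theta$ for every unit of every block in $\mathcal A$. By (7),
$$\mathbb P(\mathcal G^c)\le O(2^{-3k})+B(R+1)\sigma^2/\theta^2=O(2^{-3k}).$$
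From now on, let $j_b=\xi_b-\xi_r+\sum_i2^i\xi_{b,i}$. Then $\kappa_b(j)=\xi_b\xi_r$.

On $\mathcal G$ we have $|s_b(Y)-j_b|\le1/32$ and $a_j(Y)=0$. For $j'\ne j$ we have $a_{j'}(Y)\le2$ and
$$(\ell_j-\ell_{j'})(Y)=\tfrac12\sum_b\big[(s_b(Y)-j_b')^2-(s_b(Y)-j_b)^2\big]>1 .$$
Thus $g_S(Y)=\ell_j(Y)$ on $\mathcal G$. On the same event, $|u'_j(Y)-c_S\xi_r|\le2\theta$, where $c_S=|\mathcal A|/\sum_bm_b\in[\frac12,2]$.

**Step 3: the common sign stays hidden.** Given $X$, the signs of the alive units are independent. By (7), replacing them with fair signs changes their joint law with $X$ by at most $B(R+1)\sigma$ in total variation.

For fair signs, flip all $\xi_b$ and shift the pad of block $b$ by $2(\xi_b-\xi_r)$. This is a measure-preserving involution outside an event of probability at most $B2^{-R}$. It preserves $j$ and flips $\xi_r$. Hence
$$\mathbb E\big|\mathbb E[u_j'(Y)\mathbf 1_{\mathcal G}\mid X,j]\big|=O\big(\theta+\mathbb P(\mathcal G^c)+BR\sigma+B2^{-R}\big)=O(2^{-3k}).$$

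Given $(X,j)$, randomly discard a fraction of those outcomes in $\mathcal G$ whose sign contributes more to this mean. This produces an event $A\subseteq\mathcal G$ with
$$\mathbb E[u_j'(Y)\mathbf 1_A\mid X,j]=0 .$$
Since $|u_j'(Y)|\ge\frac13$ on $\mathcal G$, we have $\mathbb P(A^c)=O(2^{-3k})\le4^{-k-1}$.

Let $Z$ indicate whether $A$ occurs. On $A$ it also specifies $j$, and we take $\ell=\ell_j$ and $u=u_j'$. Off $A$ it specifies an affine piece $\ell$ of $g_S$ that is active at $Y$, and we take $u=0$. Lemma 4 now gives $X'$ and $Y^*$. The new unit records $(S,Z)$, has spare coordinate $e_\circ$, and is alive exactly on $A$.

**Step 4: the new bit is purer.** For admissible $S$ put
$$w_S(y)=\frac{\sum_b\min(|u_b(y)|,2)}{\sum_bm_b}\in[0,3],$$
and otherwise put $w_S=1$. The blocks are independent given $S$, so
$$\mathbb E(w_S(Y)-1)^2\le\frac{\sigma^2}{(1-\beta)^4B}\le\frac{2\sigma^2}B .$$
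Let $w=w_S(Y^*)$. Since $(\hat S(Y^*),Y^*)\sim(S,Y)$, inequality (4) gives $\mathbb E(w-1)^2\le2\sigma^2/B+4\eta$.

On $A$ put $a=a_j(Y^*)$. Since $g_S-\ell_j\ge a_j/4$, we have $\mathbb E[a;A]\le4\eta$. Suppose $a\le\frac18$. Then the numbers $\kappa_b(j)u_b(Y^*)$ lie within $\frac14$ of $u_r(Y^*)$ and have modulus less than $2$.

- If they all have the same sign, then $|u(Y^*)|=w$.
- If not, they all have modulus at most $\frac12$, so $w\le\frac23$.

In both cases $\chi(u(Y^*))^2\le9(w-1)^2$. Therefore
$$\mathbb E[\chi(u(Y^*))^2;A]\le18\sigma^2/B+36\eta+32\eta\le\sigma_{k+1}^2 .$$

Finally, on $A$ we have $|u(Y^*)|\le(\frac{13}8+2a)/(1-\beta)\le2+3a$. So $|u-\operatorname{sign}u|\le\chi(u)+3a$ at $Y^*$, and
$$\mathbb E\big|\mathbb E[\operatorname{sign}u(Y^*)\mid\omega]\big|\le\eta+\sigma_{k+1}+12\eta\le2\sigma_{k+1}.$$
Since $X'$ is a function of $\omega$, this completes (7). ∎

### C.4 Passing to the stationary limit

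*Proof of Theorem 3.* **The hierarchy.** Fix a large $k_0$, and form a block of level $k_0$ from copies of the unit in Lemma 6. To build a block of level $k+1$, merge $2^{6k}$ blocks of level $k$ for its main unit, and $2^{4k}$ blocks for each auxiliary unit. The dimensions of the blocks satisfy
$$n_{k+1}=2^{6k}\big(1+10(k+1)4^{-k}\big)n_k .$$
Hence $\log n_k=\Theta(k^2)$. Implied constants may now depend on the first unit.

A merge multiplies the bound on $|u_s(y)|/(1+|y|)$ by at most $(1-2^{-k})^{-1}$, so this bound is uniform in $k$. We may therefore take $K=2^{O(k)}$ and $\log N=O(k2^{6k})$, common to all merges at level $k$. Choose
$$\varepsilon_k=\Big(\frac{\sigma_{k+1}^2\tau_k}{1000\,CK^2n_{k+1}^2}\Big)^4,\qquad\tau_{k+1}=\frac{\varepsilon_k^2}{4N}.$$
Each coordinate moves by at most
$$3K\varepsilon_k\le\tfrac14\sigma_k\tau_kn_k^{-8}.\tag{8}$$
Thus the recorded variables are retained, and $|X|_\infty\le1$ at all levels. Moreover,
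$$\log(1/\tau_{k+1})=8\log(1/\tau_k)+O(k2^{6k}),$$
so $\log(1/\tau_k)=O(2^{7k})$.

**Hidden variance.** By Lemma 7 and the recursion for $n_k$, the main units satisfy $|\nabla u_s|^2\le L_0/n_k$, with $L_0$ independent of $k$. Take any predictor of $u$ from $X$. By (7), with probability at least $\frac14$, the variable $u$ has modulus at least $\frac12$ and its product with the predictor is nonpositive. So $\mathbb E\operatorname{Var}(u\mid X)\ge\frac1{16}$. Every block therefore satisfies
$$\mathbb E\big|Y-\mathbb E[Y\mid X]\big|^2\ge c\,n_k,\qquad c=1/(16L_0).\tag{9}$$

**Entropy.** Let $H_k$ be the sum of the entropies of the units in a block of level $k$. In (6), the term $h(\Pi_{V^\perp}X\mid S)$ is the sum of the entropies of the input units. Hence
$$\frac{H_{k+1}}{n_{k+1}}\ge\frac{H_k}{n_k}-\frac{O(k2^{7k})}{n_k}.$$
The errors are summable, so $H_k\ge-L_1n_k$ for a constant $L_1$.

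Add independent uniform $[0,1]$ noise along the $O(k)$ orthonormal directions omitted from $H_k$. The resulting vector has entropy at least $H_k$, and its squared distance from the block is $O(k)=o(n_k)$.

**The field.** Let $\Xi$ be a Haar-random element of $\varprojlim\mathbb Z/n_k\mathbb Z$. It defines nested partitions of $\mathbb Z$ into intervals of length $n_k$. Use these partitions on every line of $\mathbb Z^d$ parallel to the first axis. Given $\Xi$, let $X^{(k)}$ carry independent blocks of level $k$ on the intervals of length $n_k$. Generate $X^{(k+1)}$ from $X^{(k)}$ block by block, using the conditional law supplied by the merges.

By (8), $X^{(k)}$ converges to a bounded stationary field $X$, with uniform error $O(n_k^{-8})$. Any finitely many of the $X^{(k)}$ form a randomly shifted process of i.i.d. blocks, which is ergodic. Hence $X$ is ergodic.

Conditioning on the phase $\Xi\bmod n_k$ shows that the noisy version of $X^{(k)}$ has entropy rate at least $-L_1$. Its entropy on each cube $\Lambda$ is therefore at least $-L_1|\Lambda|$. These noisy fields converge to $X$ in $L^2$ at each site. By upper semicontinuity, $\bar h(X)\ge-L_1$.

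**The optimal coupling.** Let $(X,Y^*)$ be any optimal coupling with the base. Extend it to a stationary coupling with $\Xi$ and all the $X^{(k)}$, by making these independent of $Y^*$ given $X$.

The field $Y^*$ is independent of $\Xi\bmod n_k$. Indeed, its conditional law has a bounded density with respect to the base. This density is invariant under a subgroup of finite index, and that subgroup acts ergodically on the base.

Let $Y^{(k)}$ be the blockwise partner of $X^{(k)}$. It has the law of the base and is jointly stationary with $X$, so $\mathbb EX_0Y_0^*\ge\mathbb EX_0Y_0^{(k)}$. On a block of level $k$, the deficit of $(X^{(k)},Y^*)$ is therefore
$$\delta=n_k\,\mathbb EX_0^{(k)}\big(Y_0^{(k)}-Y_0^*\big)=O(n_k^{-7}).$$
Let $\psi_k$ be the potential of a block of level $k$, and apply its gradient blockwise. By Lemma 3, $X^{(k)}-\nabla\psi_k(Y^*)\to0$ in $L^1$ at each site. The pair $(\nabla\psi_k(Y^*),Y^*)$ has the law of $(X^{(k)},Y^{(k)})$. So the law of $(X,Y^*)$ is the limit of these laws, and the optimal coupling is unique.

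For a bounded continuous function $a$ of finitely many sites, (9) gives
$$\mathbb E(Y_0^*-a(X))^2=\lim_k\mathbb E\big(Y_0^{(k)}-a(X^{(k)})\big)^2\ge c .$$
Such functions are dense in $L^2(\sigma(X))$. Hence $\mathbb E\operatorname{Var}(Y_0^*\mid X)\ge c$. ∎

## D Characterization Proof

*Proof of Theorem 4.* Suppose that a regular $X$ has a unique optimal coupling $(X,Y)$ with the base. Extend $T_Q(X_Q)$ by independent base variables outside $Q$, and view the resulting pair of fields from a uniformly random site of $Q$. Both marginal laws are fixed. Every weak limit is stationary, and is optimal by (1). So these couplings converge to $(X,Y)$.

Let $f$ be equivariant with $f(X)_0\in L^2$. Approximating $f(X)_0$ in $L^2$ by bounded continuous local functions gives
$$\lim_Q|Q|^{-1}\mathbb E|T_Q(X_Q)-f(X)_Q|^2=\mathbb E(Y_0-f(X)_0)^2.\tag{10}$$
If statement 1 holds, then Theorem 2 and (10) give statements 2, 3 and 4.

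If statement 1 fails, take $X$ from Theorem 3. Statement 2 fails. The right side of (10) is at least $c$, so statement 4 fails and the last assertion of the theorem holds.

It remains to refute statement 3. Every convolutional CP-Flow $f$ is an optimal map from $X$ to $f(X)$, as in Rüschendorf & Sei (2012). This follows from (1), because $f_Q$ is a convex gradient and $\mathbb E|f_Q(X_Q)-f(X)_Q|^2=o(|Q|)$. By the triangle inequality for $\bar\rho$, an $L^2$ limit of optimal maps is optimal. Statement 3 would thus give an optimal map from $X$ to the base, contrary to Theorem 3. ∎
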